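\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily\huge The price of stability in\\ accelerated iterative regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many iterations are needed to solve a linear inverse problem with a strongly convex regularizer both accurately and stably. An iteration is a round of parallel evaluations of the proximity operator used by dual gradient descent. For error $\eps$ on exact data and optimal sensitivity $O(\delta/\eps)$ to perturbations of size $\delta\le\eps^2$, the answer is
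\[
\min\big\{\eps^{-1}\sqrt{\log(3\eps^2/\delta)},\ \eps^{-2}\big\}
\]
up to absolute constants. We also find the full trade-off when a larger sensitivity is allowed. The upper bound comes from an early stopped Bregman iteration whose subproblems are solved simultaneously. Computing the Tikhonov estimator to the same precision takes more rounds, by an unbounded factor. The lower bound holds for all randomized methods, even if only their mean output is required to be stable. It gives a negative answer, for full batch methods, to a question of Attia and Koren: the accelerated rate and optimal uniform stability cannot be combined without a logarithmic loss.
\end{abstract}

{\bf Keywords:} iterative regularization, early stopping, acceleration, stability, Bregman iteration, oracle complexity

{\bf Mathematics Subject Classifications (2020)}: 65J20, 90C25, 90C60, 41A17

\section{Introduction}

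In iterative regularization a single parameter, the number of iterations, sets both the quality of an estimator and its cost. The quality is usually analyzed through two terms. The optimization error is what the algorithm achieves on exact data. The stability error measures how far its output moves when the data are perturbed. The second term has its own interest: it controls the influence of a single example, hence generalization \cite{HRS}, and it tells whether a computation can be reproduced \cite{Ahn}.

Matet, Rosasco, Villa and V\~u \cite{MRVV} carried out this analysis for an arbitrary strongly convex regularizer. Averaged dual gradient descent (DGD) reaches optimization error $\eps$ in $O(\eps^{-2})$ iterations, and a perturbation of size $\delta$ then moves its output by $O(\delta/\eps)$. They also showed that an accelerated variant (ADGD) has the same total error after $O(\eps^{-1})$ iterations. For ADGD, however, the proof bounds the distance to the solution directly, and does not compare the noisy run with the exact one. Attia and Koren \cite{AK21} later found that two nearby runs of Nesterov's method can separate exponentially fast.

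For gradient methods, two remedies are known. One can slow down, and pay $\eps^{-2}$ iterations. Or one can relax, that is, solve a penalized problem so precisely that the output inherits the stability of the minimizer \cite{AK22,ZYKH}. This takes about $\eps^{-1}\log(\eps^2/\delta)$ iterations. It is asked in \cite{AK22} whether the logarithm can be removed. More generally, one would like to know what stability costs, and whether relaxation is the fastest way to obtain it.

In this paper we answer both questions, measuring cost by the number of rounds of oracle calls. Stability multiplies the accelerated complexity by the \emph{square root} of the logarithm, until the cost of DGD is reached. The optimum is attained by early stopping, and is not attained by relaxation.

The algorithm stops a Bregman iteration after logarithmically many steps, and works on all of them at the same time. The lower bound is the main part of the work. We place two slightly rotated copies of one problem inside a single convex function. The two data vectors are almost equal, yet a method that receives one of them sees only the corresponding copy. Its two mean outputs are then rotated copies of each other. An inequality for polynomials shows that, if the method is too fast, the rotation can be chosen to separate them.

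Section~\ref{sec:ps} fixes the setting and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} contains the main theorems, their discussion, and an outline of the argument. Section~\ref{sec:erm} gives the application to empirical risk minimization. Complete proofs are in the supplementary material.

\section{Problem setting}\label{sec:ps}

Let $X\colon\RR^p\to\RR^n$ be linear, and let $R=F+\frac12\|\cdot\|^2$ with $F$ proper, convex and lower semicontinuous. We want to recover
\[
w^\dag=\argmin\{R(w): Xw=y\}.
\]
The conjugate $R^*$ has the $1$-Lipschitz gradient $\prox_F$. The dual function and the primal point associated with $v\in\RR^n$ are
\[
D(v)=R^*(X^Tv)-\langle y,v\rangle,\qquad w(v)=\prox_F(X^Tv),
\]
so that $\nabla D(v)=Xw(v)-y$. As in \cite{MRVV}, up to a change of sign, we impose a source condition: $X^Tv^\dag\in\partial R(w^\dag)$ for some $v^\dag$. Equivalently, $w^\dag=w(v^\dag)$ and $y=Xw(v^\dag)$. We assume $\|X\|\le1$, and call $(R,y)$ \emph{admissible} if one can take $\|v^\dag\|\le1$. Other values of these bounds, or of the modulus of strong convexity, are reduced to this case by scaling.

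A \emph{dual method with $N\ge1$ rounds and width $W$} knows $X$ and receives a data vector. In each round it selects at most $W$ points of $\RR^p$ and obtains the values of $\prox_F$ and $R^*$ there. It then returns a vector $\mathcal A(y)\in\RR^p$. The selected points and the output are arbitrary Borel functions of the data, the previous answers, and a random seed. In particular, the queries need not be bounded or lie in the span of earlier answers, and computations with $X$ are free. DGD and ADGD are dual methods of width one.

We call the method \emph{$(\eps,\delta,K)$-stable} if, for every admissible $(R,y)$ and every $\widehat y$ with $\|\widehat y-y\|\le\delta$,
\begin{equation}\label{e:def}
\EE\|\mathcal A(y)-w^\dag\|^2\le\eps^2
\qquad\text{and}\qquad
\|\EE\mathcal A(\widehat y)-\EE\mathcal A(y)\|\le K\,\frac{\delta}{\eps}.
\end{equation}
Expectations refer to the seed, and the method may depend on $\eps$, $\delta$ and $K$. For a deterministic method, \eqref{e:def} bounds the optimization and stability errors of \cite{MRVV}. For a randomized one, the second condition is weaker than a bound on the expected distance under any coupling of the two runs.

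The order $\delta/\eps$ cannot be improved. Indeed, take $n=p=1$, $X=4\eps$ and $F=0$. The mean outputs at $y=0$ and $y=16\eps^2$ differ by at least $2\eps$. For $\delta\le\eps^2$ these data are joined by at most $17\eps^2/\delta$ steps of length at most $\delta$, so $K\ge2/17$.

\medskip
\noindent{\bf Notation} In Sections~\ref{sec:main} and~\ref{sec:erm} we assume $0<\eps\le10^{-3}$, $0<\delta\le\eps^2$ and $K\ge9$, and we set
\begin{equation}\label{e:N}
L=\log\frac{3\eps^2}{\delta},\qquad
\mathcal N(\eps,\delta,K)=\frac1\eps+\min\left\{\frac1\eps\sqrt{\frac{L}{\log K}},\ \frac{1}{\eps^2\log K}\right\}.
\end{equation}
The letters $c,c_0,c_1$ denote positive absolute constants. For a positive semidefinite matrix $M$ we write $\|x\|_M^2=\langle Mx,x\rangle$.

\section{A pipelined iterative regularization algorithm}\label{sec:alg}

We first describe a reference sequence. It is built from one of two steps on the dual function:
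\[
\mathcal T(z)=\prox_{sD}(z)\quad(\text{implicit step, } s>0),\qquad
\mathcal T(z)=z-\nabla D(z)\quad(\text{explicit step, } s=1).
\]
The steps are arranged in $k$ blocks of length $m$, and momentum is applied only between blocks. Let $\theta_0=0$ and $\theta_{i+1}=(1+\sqrt{1+4\theta_i^2})/2$. For $j=1,\dots,km$ define
\[
Z_j(v_0,\dots,v_{j-1})=
\begin{cases}
v_{im}+\dfrac{\theta_i-1}{\theta_{i+1}}\,(v_{im}-v_{(i-1)m})&\text{if } j=im+1\text{ with } i\ge1,\\[1ex]
v_{j-1}&\text{otherwise.}
\end{cases}
\]
The reference sequence and its output are
\begin{equation}\label{e:ref}
v_0=0,\qquad z_j=Z_j(v_0,\dots,v_{j-1}),\qquad v_j=\mathcal T(z_j),\qquad
u=\frac1m\sum_{j=(k-1)m+1}^{km}w(v_j).
\end{equation}

With explicit steps, \eqref{e:ref} is a dual method with $km+1$ rounds and width one. Implicit steps have to be approximated. Rather than completing one before starting the next, we keep an approximation of every $v_j$ and improve all of them together. The inner solver is FISTA \cite{BT} with stepsize $s/(s+1)$, and each of its steps evaluates $\prox_F$ once.

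\begin{center}
\begin{tabular}{l}
\hline
{\bf Pipelined Bregman Iteration (PBI)}\\
\hline\\[-1.5ex]
Set $\widetilde v_0=\widetilde v_1=\dots=\widetilde v_{km}=0$\\[0.5ex]
Repeat the following sweep $7km$ times\\[0.5ex]
\hspace{0.5cm}compute $\widetilde z_j=Z_j(\widetilde v_0,\dots,\widetilde v_{j-1})$ for $j=1,\dots,km$\\[0.5ex]
\hspace{0.5cm}for $j=1,\dots,km$ in parallel, replace $\widetilde v_j$ by the result of $\lceil8\sqrt{s+1}\,\rceil$ steps\\
\hspace{1cm}of FISTA on $D+\frac1{2s}\|\cdot-\widetilde z_j\|^2$, started at $\widetilde v_j$\\[0.5ex]
Return $\widetilde u=\frac1m\sum_{j=(k-1)m+1}^{km}w(\widetilde v_j)$\\[1ex]
\hline
\end{tabular}
\end{center}

\begin{remark}[Connections with known schemes]
With explicit steps, \eqref{e:ref} is averaged DGD when $k=1$, and ADGD when $m=1$. With implicit steps and $k=1$, it is the Bregman iteration of \cite{Osher}, followed by averaging. If also $m=1$, it returns the Tikhonov estimator
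\[
w_\lambda(y)=\argmin_w\ \tfrac12\|Xw-y\|^2+\lambda R(w),\qquad\lambda=1/s.
\]
Momentum between proximal steps goes back to G\"uler \cite{Gul}, see also \cite{LMH}. Iterating on several implicit steps at once is a known device in parallel time integration \cite{Wom}.
\end{remark}

\section{The complexity of stable early stopping}\label{sec:main}

The first theorem gives the cost of these algorithms.

\begin{theorem}[Upper bound]\label{thm:up}
Let $k=\min\{\lfloor\log_3K\rfloor-1,\lfloor1/\eps\rfloor,\lfloor L\rfloor\}$. If $kL\le\eps^{-2}$, use PBI with
\[
m=\lceil L/k\rceil,\qquad s=\frac{16}{m(k+1)^2\eps^2}.
\]
Otherwise use \eqref{e:ref} with explicit steps and $m=\lceil4(k+1)^{-2}\eps^{-2}\rceil$. For every $X$ with $\|X\|\le1$, the resulting deterministic method is $(\eps,\delta,K)$-stable. It has width at most $2L$ and uses at most $c_1\,\mathcal N(\eps,\delta,K)$ rounds.
\end{theorem}

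Our main result is that no dual method can do better.

\begin{theorem}[Lower bound]\label{thm:low}
Fix any width $W$. For all sufficiently large $d$, every $(\eps,\delta,K)$-stable dual method of width $W$ for $X=[I_d\ \ 0]\colon\RR^{2d}\to\RR^d$, deterministic or randomized, uses at least $c\,\mathcal N(\eps,\delta,K)$ rounds.
\end{theorem}

The Tikhonov estimator with $\lambda=\eps^2$ satisfies \eqref{e:def} with $K=2$, by Lemma~\ref{l:ref}. An approximation inherits its stability if it is computed with precision $\sigma$ of order $K\delta/\eps$. The next statement gives the cost of doing so. It is the classical lower bound for strongly convex minimization \cite{NY}, transferred to our setting.

\begin{proposition}[Cost of relaxation]\label{p:tik}
Fix $W$ and $\sigma\in\left]0,\eps\right]$, let $\lambda=\eps^2$, and let $X=[I_d\ \ 0]$ with $d$ sufficiently large. Suppose that a dual method of width $W$ satisfies $\EE\|\mathcal A(y)-w_\lambda(y)\|^2\le\sigma^2$ for all admissible $(R,y)$. Then it uses at least $c\,\eps^{-1}\log(\eps/\sigma)$ rounds.
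\end{proposition}

\paragraph{Discussion and comparison with related work}
For optimal stability, that is for constant $K$, and for large $L$, the numbers of rounds are of the following orders.
\begin{center}
\begin{tabular}{lc}
\hline
Dual gradient descent \cite{MRVV} & $\eps^{-2}$\\
Relaxation, as in \cite{AK22,ZYKH} & $\eps^{-1}L$\\
Optimal method (Theorems~\ref{thm:up} and~\ref{thm:low}) & $\min\{\eps^{-1}\sqrt L,\ \eps^{-2}\}$\\
\hline
\end{tabular}
\end{center}
At the stopping time of \cite{MRVV}, where $\eps^2$ is of order $\delta$, stability follows from the bound on the total error, and we recover the cost $\delta^{-1/2}$. A price appears as soon as $\eps^2/\delta$ is large. This is the case in learning from $n$ examples, where $\eps^2\approx n^{-1/2}$ and one example has weight $\delta\approx1/n$. For exponentially small perturbations, $L\ge\eps^{-2}$, plain DGD is optimal. Finally, a dual method keeps the accelerated cost $O(1/\eps)$ exactly when $\log K$ is at least a constant multiple of $\min\{L,1/\eps\}$.

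The closest earlier works are \cite{CJY,AK21,AK22}. Chen, Jin and Yu \cite{CJY} derive a trade-off between accuracy and stability from statistical lower bounds. It corresponds to the fact that $K$ is bounded below, and does not involve the number of oracle calls. The exponential instability proved in \cite{AK21} concerns Nesterov's method. The reduction in \cite{AK22}, and its counterpart for reproducibility in \cite{ZYKH}, give upper bounds through relaxation. The works that extend \cite{MRVV} to other regularizers, data fit terms and algorithms \cite{MMRV,CGRV,MBR} estimate the error with respect to the exact solution.

Several ingredients of our proofs are known. Tridiagonal hard instances are classical in oracle complexity. Hiding them from randomized and parallel methods by a random rotation and a flat region is the technique of \cite{WS,WWSMS}, see also \cite{CDHS}. The square root of the logarithm has a linear precursor: on $[-1,1]$, the monomial $x^t$ is within $e^{-L}$ of a polynomial of degree $O(\sqrt{tL})$ \cite{NR,SV}. Theorem~\ref{thm:up} obtains the same saving for nonlinear iterations. Lemma~\ref{l:poly} is related to Markov inequalities for polynomials with bounded coefficients \cite{BE}. To our knowledge, the gluing of two rotated instances, which turns stability into a problem of polynomial approximation, is new.

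\begin{remark}[Rounds and evaluations]
Theorem~\ref{thm:low} also bounds the total number of evaluations of $\prox_F$, but for this quantity we do not have a matching method in general. For constant $K$ and $L\le\eps^{-2}$, PBI makes $O(\eps^{-1}L^{3/2})$ evaluations and relaxation makes $O(\eps^{-1}L)$. Closing the gap between $\eps^{-1}\sqrt L$ and $\min\{\eps^{-1}L,\eps^{-2}\}$ at width one remains open. We also do not quantify the dimension needed in Theorem~\ref{thm:low}.
\end{remark}

\begin{remark}[A stronger oracle]\label{r:pd}
Dual methods access the regularizer through $\nabla R^*$, just as gradient methods access a smooth objective. If $\prox_{\tau F}$ is available for all small $\tau$, the price disappears. Proposition~\ref{p:pd} shows that an accelerated primal-dual iteration of the type studied in \cite{CP,MBR} then satisfies \eqref{e:def} with constant $K$ after $O(1/\eps)$ steps. Thus stability separates the two oracles, by a factor that can be as large as $1/\eps$.
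\end{remark}

\paragraph{Sketch of the proof}
Take $K$ constant. For the upper bound, about $L$ implicit steps of length $s=1/(L\eps^2)$ give an accurate and stable estimator. A sweep of PBI takes $O(\sqrt s)$ rounds, and it halves a weighted maximum of the errors of all the steps. Hence $O(L)$ sweeps suffice, for a total of $O(L\sqrt s)=O(\eps^{-1}\sqrt L)$ rounds.

For the lower bound, we reduce to solving $\nabla g(x)+ax=b$, with $g$ smooth and convex and $a$ of order $\eps^2$. We start from a nearly quadratic function with tridiagonal Hessian $J$, written as the Moreau envelope of a function $\psi$. We choose two random isometries $U_0,U_1$ with $U_1^TU_0=(I+M)^{-1}$, and let $g$ be essentially the Moreau envelope of
\[
\max\{\psi(U_0^T\,\cdot),\ \psi(U_1^T\,\cdot)\}.
\]
Suppose that $I-2J$ is nonexpansive for $\|\cdot\|_M$. Then the $i$-th term of the maximum prevails wherever a method with data $U_i\bar b$ is likely to look. The mean outputs behave like $U_0\xi$ and $U_1\xi$, where $\xi=p(J)\bar b$ and $p$ is a polynomial of degree at most $N$. So the data differ by about $\|\bar b\|_M$, and the outputs by about $\|\xi\|_M$. By duality, stability for every such $M$ forces $p$, up to a fixed weight, to be exponentially close on an interval to a function that is bounded on a disc. A polynomial of low degree with this property varies too slowly to solve the equation.

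\section{Application to empirical risk minimization}\label{sec:erm}

Consider losses $\ell(\cdot\,;z)$ that are convex, $1$-smooth and $1$-Lipschitz on the ball of radius $2$ in $\RR^d$, over which we minimize. A \emph{full batch} method accesses the loss and a sample $S=(z_1,\dots,z_n)$ only through values and gradients of $f_S=\frac1n\sum_i\ell(\cdot\,;z_i)$, and returns a point $x_S$ of the ball. It has uniform stability $\gamma$ if
\[
|\EE\ell(x_S;z)-\EE\ell(x_{S'};z)|\le\gamma
\]
for every $z$ and all samples $S,S'$ that differ in one example.

\begin{corollary}\label{c:erm}
Fix $W$ and $n\ge\eps^{-2}$, and let $d$ be sufficiently large. Suppose that, for all such losses, a randomized full batch method of width $W$ has uniform stability $K/(\eps^2n)$ and satisfies $\EE f_S(x_S)-\min f_S\le\eps^2$ for every $S$. Then it uses at least $c\,\mathcal N(\eps,1/n,K)$ rounds.
\end{corollary}

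Attia and Koren \cite{AK22} obtain, with $N$ gradient evaluations, stability $O(N^2/n)$ and error $O(1/N^2)$ up to logarithmic factors. They ask whether these factors can be removed. If they could, the corollary would apply with $\eps$ of order $1/N$ and constant $K$. It would then give $\min\{\sqrt{\log(n/N^2)},N\}=O(1)$, which is false once $N$ and $n/N^2$ are large. The restriction on $n/N^2$ is natural, since otherwise the stability bound is trivial.

\newpage
\appendix
\section{Supplementary Material}

\subsection{Derivation of the algorithm}

A convex function has a $1$-Lipschitz gradient if and only if it is the conjugate of a function $R$ as in Section~\ref{sec:ps}. Its Bregman distances then dominate half the squared distance between the gradients \cite[Theorem~18.15]{BC}. Therefore
\begin{equation}\label{e:breg}
D(v)-D(v')-\langle\nabla D(v'),v-v'\rangle\ge\tfrac12\|w(v)-w(v')\|^2.
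\end{equation}
Adding the same inequality with $v$ and $v'$ exchanged gives
\begin{equation}\label{e:coco}
\langle v-v',X(w(v)-w(v'))\rangle\ge\|w(v)-w(v')\|^2.
\end{equation}
The implicit step $v=\mathcal T(z)$ solves $v=z+s(y-Xw(v))$. Hence $w(v)$ minimizes $R-\langle X^Tz,\cdot\rangle+\frac s2\|X\cdot-y\|^2$, which is a step of the Bregman iteration.

Both the implicit and the explicit step satisfy the standard inequality \cite[Lemma~2.3]{BT}
\begin{equation}\label{e:desc}
D(\mathcal T(z))-D(x)\le\frac1{2s}\big(\|z-x\|^2-\|\mathcal T(z)-x\|^2\big)\qquad(x\in\RR^n).
\end{equation}
Now consider two steps $v=\mathcal T(z)$, taken from different points and with different data, and denote differences by $\Delta$. Put $w^\circ=w(v)$ for an implicit step and $w^\circ=w(z)$ for an explicit one. Then
\begin{equation}\label{e:step}
\big(\|\Delta v\|^2+s\|\Delta w^\circ\|^2\big)^{1/2}\le\|\Delta z\|+s\|\Delta y\|.
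\end{equation}
In the implicit case, square the identity $\Delta z+s\Delta y=\Delta v+sX\Delta w^\circ$ and use \eqref{e:coco}. In the explicit case, \eqref{e:coco} and $\|X\|\le1$ give $\|\Delta v-\Delta y\|^2=\|\Delta z-X\Delta w^\circ\|^2\le\|\Delta z\|^2-\|\Delta w^\circ\|^2$, and \eqref{e:step} follows from the triangle inequality.

\subsection{Proofs and auxiliary results for the upper bounds}

In this subsection $(R,y)$ is admissible and $\|\widehat y-y\|\le\delta$.

\begin{lemma}\label{l:ref}
Let $u$ and $\widehat u$ be the outputs of \eqref{e:ref} for the data $y$ and $\widehat y$. Then
\[
\|u-w^\dag\|\le\frac{2}{(k+1)\sqrt{sm}},\qquad
\|\widehat u-u\|\le2\cdot3^{k-1}\sqrt{sm}\,\delta.
\]
\end{lemma}

\begin{proof}
Let $h_i$ be the mean of $D(v_j)-D(v^\dag)$ over block $i$, and let $h_0=0$. By \eqref{e:desc} with $x=z$, the function $D$ does not increase within a block, so $D(v_{im})-D(v^\dag)\le h_i$ for $i\ge1$. Summing \eqref{e:desc} over the block gives
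\[
h_i\le D(x)-D(v^\dag)+\frac1{2sm}\big(\|z_{(i-1)m+1}-x\|^2-\|v_{im}-x\|^2\big).
\]
We continue as in \cite{BT}. Choose $x=(1-\theta_i^{-1})v_{(i-1)m}+\theta_i^{-1}v^\dag$, and set $\zeta_i=\theta_i(v_{im}-x)$ and $\zeta_0=-v^\dag$. The definition of $Z_j$ gives $\theta_i(z_{(i-1)m+1}-x)=\zeta_{i-1}$. By convexity and the identity $\theta_i^2-\theta_i=\theta_{i-1}^2$,
\[
2sm\,\theta_i^2h_i+\|\zeta_i\|^2\le2sm\,\theta_{i-1}^2h_{i-1}+\|\zeta_{i-1}\|^2.
\]
Hence $2h_k\le1/(sm\theta_k^2)$. By \eqref{e:breg} and convexity, $\|u-w^\dag\|^2\le2h_k$. Since $\theta_k\ge(k+1)/2$, the first bound follows.

For the second bound, let $b_i=\|\Delta z_{(i-1)m+1}\|+2sm\delta$. By \eqref{e:step}, $\|\Delta v_{im}\|\le b_i-sm\delta$. The momentum coefficients lie in $[0,1]$, so
\[
b_{i+1}\le2\|\Delta v_{im}\|+\|\Delta v_{(i-1)m}\|+2sm\delta\le3\max_{l\le i}b_l.
\]
Thus $b_k\le2\cdot3^{k-1}sm\delta$. In the last block consider $(\|\Delta v_j\|^2+s\sum_{l\le j}\|\Delta w_l^\circ\|^2)^{1/2}$, where the sum starts at the beginning of the block. By \eqref{e:step}, this quantity grows by at most $s\delta$ per step from the initial value $\|\Delta z_{(k-1)m+1}\|$. In the explicit case we append one more step without momentum, so that the sum contains $\|\Delta w(v_{km})\|^2$. There are at most $2m$ steps, and so $s\sum_j\|\Delta w(v_j)\|^2\le b_k^2$, with $j$ ranging over the last block. Convexity gives $\|\widehat u-u\|\le b_k/\sqrt{sm}$.
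\end{proof}

\begin{lemma}\label{l:pipe}
Assume $s\delta\le4$. Run PBI and the implicit sequence \eqref{e:ref} on the same data, either $y$ or $\widehat y$. After $t\ge1$ sweeps their outputs differ by at most $16^{km}\,2^{-t}/\sqrt s$.
\end{lemma}

\begin{proof}
Define the metric $\varrho(v,v')=(\|v-v'\|^2+s\|w(v)-w(v')\|^2)^{1/2}$. Consider one sweep. Let $h=D+\frac1{2s}\|\cdot-\widetilde z_j\|^2$, let $v^*=\mathcal T(\widetilde z_j)$ be its minimizer, and let $\widetilde v_j^+$ be the new value of $\widetilde v_j$. After $q$ steps, FISTA satisfies \cite[Theorem~4.4]{BT}
\[
h(\widetilde v_j^+)-h(v^*)\le\frac{2(1+1/s)}{(q+1)^2}\,\|\widetilde v_j-v^*\|^2.
\]
By \eqref{e:breg}, the left side is at least $\varrho(\widetilde v_j^+,v^*)^2/(2s)$. Since $q\ge8\sqrt{s+1}$, we get $\varrho(\widetilde v_j^+,v^*)\le\frac14\|\widetilde v_j-v^*\|$. Moreover $\varrho(v^*,v_j)\le\|\widetilde z_j-z_j\|$ by \eqref{e:step}. Hence
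\[
\varrho(\widetilde v_j^+,v_j)\le\tfrac14\|\widetilde v_j-v_j\|+\tfrac54\|\widetilde z_j-z_j\|
\le\tfrac14\|\widetilde v_j-v_j\|+\tfrac{15}4\max_{i<j}\|\widetilde v_i-v_i\|.
\]
If $\|\widetilde v_j-v_j\|\le16^jE$ for all $j$ before the sweep, it follows that $\varrho(\widetilde v_j^+,v_j)\le16^jE/2$ for all $j$.

It remains to check that $E=1$ is valid at the start. The point $v^\dag$ is fixed by the step with exact data, so \eqref{e:step} gives $\|v_j-v^\dag\|\le3\max_{i<j}\|v_i-v^\dag\|+4$. By induction $\|v_j-v^\dag\|\le3^{j+1}-2$, and thus $\|v_j\|\le16^j$. After $t$ sweeps we obtain $\sqrt s\,\|w(\widetilde v_j)-w(v_j)\|\le16^{km}2^{-t}$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We have $k\ge1$ and $3^k\le K/3$. Suppose first that $kL\le\eps^{-2}$. Then $\sqrt{sm}=4/((k+1)\eps)$, $s\delta\le4$ and $L\le km\le2L$. By Lemma~\ref{l:ref}, the reference output has error at most $\eps/2$ and moves by at most $\frac49K\delta/\eps$. Since $1/\sqrt s\le km\eps/2\le2^{km}\eps/2$, Lemma~\ref{l:pipe} with $t=7km$ shows that PBI is within
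\[
4^{-km}\,\frac\eps2\le e^{-L}\,\frac\eps2\le\frac{\delta}{2\eps}\le\frac\eps2
\]
of the reference output, for both data. This proves \eqref{e:def}. The width is $km\le2L$, and the number of rounds is
\[
7km\lceil8\sqrt{s+1}\,\rceil+1=O(L+\eps^{-1}\sqrt m)=O\big(\eps^{-1}\sqrt{L/k}\big).
\]

Suppose next that $kL>\eps^{-2}$. Since $(k+1)\eps\le2$, we have $m\le8(k+1)^{-2}\eps^{-2}$. Lemma~\ref{l:ref} gives \eqref{e:def}, and there are $km+1=O(\eps^{-2}/k)$ rounds.

In both cases the number of rounds is $O(\min\{\eps^{-1}\sqrt{L/k},\eps^{-2}/k\})$. This is $O(1/\eps)$ if $k=\lfloor1/\eps\rfloor$ or $k=\lfloor L\rfloor$. Otherwise $k$ is of order $\log K$, and the bound is $O(\mathcal N(\eps,\delta,K))$.
\end{proof}

The following result justifies Remark~\ref{r:pd}. It is not used elsewhere.

\begin{proposition}\label{p:pd}
Let $\lambda_t=t/2$, $w_0=\prox_F(0)$, $v_0=0$, and for $t\ge1$ let
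\[
w_t=\prox_{F/(1+\lambda_t)}\Big(\frac{\lambda_tw_{t-1}+X^T(v_{t-1}+\lambda_t(y-Xw_{t-1}))}{1+\lambda_t}\Big),\qquad
v_t=v_{t-1}+\lambda_t(y-Xw_t).
\]
Define $\widehat w_t$ in the same way from $\widehat y$. Then $\|w_t-w^\dag\|\le\sqrt5/(t+1)$ and $\|\widehat w_t-w_t\|\le t\delta/2$.
\end{proposition}

\begin{proof}
Let $S=I-X^TX$, so that $0\preceq S\preceq I$. The update means that $X^Tv_t-\lambda_tS(w_t-w_{t-1})\in\partial R(w_t)$. For two trajectories, strong monotonicity of $\partial R$ gives
\[
2\lambda_t\|\Delta w_t\|^2+\lambda_t^2\big(\|\Delta w_t\|_S^2-\|\Delta w_{t-1}\|_S^2\big)\le2\langle\Delta v_t,\lambda_tX\Delta w_t\rangle.
\]
The right side equals $\|\Delta v_{t-1}+\lambda_t\Delta y\|^2-\|\Delta v_t\|^2-\lambda_t^2\|X\Delta w_t\|^2$. Since $\lambda_t^2+2\lambda_t\ge\lambda_{t+1}^2$, the quantity $E_t=(\lambda_{t+1}^2\|\Delta w_t\|^2+\|\Delta v_t\|^2)^{1/2}$ satisfies $E_t\le E_{t-1}+\lambda_t\|\Delta y\|$. Comparing the noisy and exact runs, with $E_0=0$, proves the second bound. Comparing the exact run with the constant trajectory $(w^\dag,v^\dag)$, with $E_0\le\sqrt5/2$, proves the first.
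\end{proof}

\subsection{Proofs and auxiliary results for the lower bounds}

Fix $a\in\left]0,1/8\right]$ and let $\mathcal I=[a,1-a]$. In the next two lemmas $L>0$ and $K\ge3$ are free parameters, and
\[
\mathcal M(a,L,K)=\frac1{\sqrt a}+\min\left\{\sqrt{\frac{L}{a\log K}},\ \frac1{a\log K}\right\}.
\]

\begin{lemma}\label{l:poly}
Let $N\ge1$, and let $q$ be a polynomial of degree at most $N+1$ with $q(-a)=0$. Let $\varphi$ be holomorphic near the closed disc with diameter $\mathcal I$, and bounded by $K$ on this disc. Suppose that
\begin{equation}\label{e:two}
|q(\mu)-1|\le\frac12,\qquad
\Big|\frac{a}{\mu+a}\,q(\mu)-\frac{\mu+a}{a}\,\varphi(\mu)\Big|\le Ke^{-L}\qquad(\mu\in\mathcal I).
\end{equation}
Then $N\ge c_0\,\mathcal M(a,L,K)$.
\end{lemma}

\begin{proof}
Write $N'=N+1\le2N$. We regard all functions as functions of $\zeta=(a-\mu)/(1-a-\mu)$. The interval $\mathcal I$ becomes $[-\infty,0]$, the disc becomes $\re\zeta\le0$, and $\mu=-a$ becomes $\zeta=2a$. Also $\mu+a=(2a-\zeta)/(1-\zeta)$. Roots and arguments are principal. The Green function of the complement of $\mathcal I$, with pole at $\mu=\infty$, is
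\[
G(\zeta)=\log\Big|\frac{1+\sqrt\zeta}{1-\sqrt\zeta}\Big|,\qquad\text{and}\quad 0\le G(\zeta)\le3\sqrt{|\zeta|}\quad\text{for }|\zeta|\le\tfrac14.
\]
Bernstein's lemma \cite[Theorem~5.5.7]{Ran} states that a polynomial of degree at most $N'$ is bounded by $e^{N'G}$ times its maximum modulus on $\mathcal I$. Hence $|q|\le\frac32e^{N'G}$. Applied to $1-q$ at $\zeta=2a$, it gives
\begin{equation}\label{e:cheb}
N'\ge\frac{\log2}{3\sqrt{2a}}.
\end{equation}

\emph{Step 1: a bound in the left half-plane.}
Let $\mathcal E=a^2(\mu+a)^{-2}q-\varphi$. On the disc $|a/(\mu+a)|\le1/2$. Thus $|\mathcal E|\le2Ke^{N'G}$ on the disc, and $|\mathcal E|\le Ke^{-L}$ on $\mathcal I$. In each open half-disc the function
\[
\log|\mathcal E|-N'G+\frac{2L}\pi\Big(|\arg\zeta|-\frac\pi2\Big)
\]
is subharmonic and bounded above. On the boundary it is at most $\log(2K)$, except possibly at the two corners. By the extended maximum principle, it is at most $\log(2K)$ throughout.

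Let $\rho=\min\{\frac14,(L/(50N'))^2\}$. Consider the points with
\begin{equation}\label{e:left}
0<|\zeta|\le\rho,\qquad|\arg\zeta|\ge\frac\pi2+\frac1{10}\sqrt{|\zeta|/\rho}.
\end{equation}
There $\frac{2L}\pi(|\arg\zeta|-\frac\pi2)\ge\frac{10}\pi N'\sqrt{|\zeta|}\ge N'G$, so that $|\mathcal E|\le2K$. Since $|\mu+a|/a\le3(1+|\zeta|/a)$, at these points
\begin{equation}\label{e:qleft}
|q|\le27K(1+|\zeta|/a)^2\le27K\,\big|1+\sqrt{\zeta/a}\big|^4.
\end{equation}

\emph{Step 2: a bound around the origin.}
Let $\Omega$ be the set of points with $0<|\zeta|<\rho$ that do not satisfy \eqref{e:left}. Write $\zeta=\rho te^{i\vartheta}$ and consider the harmonic function
\[
\Phi=t\cos\vartheta-\tfrac12t^{3/2}\cos(3\vartheta/2).
\]
We claim that $\frac14t^{3/2}\le\Phi\le\frac32t$ on $\overline\Omega$. The upper bound is clear. For $|\vartheta|\le\pi/2$, the lower bound follows from $\cos\vartheta-\frac12\cos(3\vartheta/2)\ge\frac14$. Indeed, this expression is at least $\frac12\cos\vartheta$ on $[0,\pi/3]$, and it is concave on $[\pi/3,\pi/2]$ with endpoint values $\frac12$ and $\frac1{2\sqrt2}$. For $\pi/2\le|\vartheta|\le\pi/2+\sqrt t/10$, we have $\Phi\ge(\frac1{2\sqrt2}-\frac1{10})t^{3/2}\ge\frac14t^{3/2}$.

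It follows that, on the boundary of $\Omega$,
\[
\log|q|\le\log(27K)+4\log\big|1+\sqrt{\zeta/a}\big|+12N'\sqrt\rho\;\Phi.
\]
On the arc $|\zeta|=\rho$ and at the origin this comes from $|q|\le\frac32e^{N'G}$, and elsewhere from \eqref{e:qleft}. The right side is harmonic in $\Omega$ and continuous on $\overline\Omega$, so the inequality holds in $\Omega$. Set
\[
\Theta=18N'/\sqrt\rho=\max\{36N',\,900N'^2/L\}.
\]
We conclude that
\begin{equation}\label{e:growth}
|q|\le27K\big(1+\sqrt{|\zeta|/a}\big)^4e^{\Theta|\zeta|}\qquad(|\zeta|\le\tfrac14).
\end{equation}
For $|\zeta|<\rho$ this was just shown. For $\rho\le|\zeta|\le\frac14$ it follows from $N'G\le3N'|\zeta|/\sqrt\rho$.

\emph{Step 3: conclusion.}
Let $\kappa=100\log K$. If $5a\kappa^2>\frac14$, then $1/(a\kappa)<\sqrt{20/a}$ and \eqref{e:cheb} proves the lemma. Otherwise, substitute $\zeta=2a\kappa^2\sinh^2\omega$ with $0\le\re\omega\le1$, so that $|\zeta|\le5a\kappa^2\le\frac14$. On the line $\re\omega=0$ we have $\zeta\le0$, hence $|1-q|\le\frac12$. At $\omega=\operatorname{arsinh}(1/\kappa)\le1/\kappa$ we have $1-q=1$. By the three lines theorem, the supremum of $|1-q|$ on the line $\re\omega=1$ is at least $2^{\kappa-1}$. With \eqref{e:growth}, this gives
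\[
2^{\kappa-1}\le28K(1+\sqrt5\,\kappa)^4e^{5a\kappa^2\Theta}.
\]
Since $K\ge3$, we have $28K(1+\sqrt5\,\kappa)^4\le2^{\kappa/2-1}$. Hence $\Theta\ge1/(15a\kappa)$. This means that $N'\ge1/(540a\kappa)$ or $N'^2\ge L/(13500a\kappa)$. Together with \eqref{e:cheb}, this proves the lemma.
\end{proof}

Let $\nu$ be a probability measure supported on $d_0$ points of $\mathcal I$. On the real space $L^2(\nu)$, let $J$ be multiplication by $\mu$, and set
\[
T=I-2J,\qquad\bar b=(J+a)\one,\qquad E_j=\{p(J)\bar b:\deg p<j\}.
\]
Let $P_j$ be the orthogonal projection onto $E_j$. Orthonormalizing $\bar b,J\bar b,\dots$ identifies $L^2(\nu)$ with $\RR^{d_0}$. In this basis $J$ is tridiagonal, and $E_j$ is spanned by the first $\min\{j,d_0\}$ coordinate vectors.

The next lemma produces a seminorm in which every accurate vector of $E_{N+1}$ is much larger than the data.

\begin{lemma}\label{l:cert}
Suppose that $1\le N<c_0\,\mathcal M(a,L,K)$. Then there are a finitely supported $\nu$ and a symmetric matrix $M_0$, with $0\preceq M_0\preceq I/2$ and $TM_0T\preceq M_0$, such that
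\[
\|\xi\|_{M_0}\ge\frac K2e^{-L}+\frac Ka\|\bar b\|_{M_0}\qquad\text{for all }\xi\in E_{N+1}\text{ with }\|\xi-\one\|\le\tfrac14.
\]
\end{lemma}

\begin{proof}
Consider the pairs $(q,\beta)$ in which $q$ is a real polynomial of degree at most $N+1$ with $q(-a)=0$, and $\beta$ is a real sequence with $\|\beta\|_{\ell^2}\le K$. Put $\varphi_\beta(\mu)=\sqrt a\sum_{t\ge0}\beta_t(1-2\mu)^t$. On the disc with diameter $\mathcal I$ we have $|1-2\mu|\le1-2a$. Moreover
\begin{equation}\label{e:geo}
a\sum_{t\ge0}(1-2a)^{2t}=\frac1{4(1-a)}\le\frac12,
\end{equation}
so $|\varphi_\beta|\le K$ there. Define
\[
f_1=2(q-1),\qquad f_2=\frac{e^L}K\Big(\frac a{\mu+a}\,q-\frac{\mu+a}a\,\varphi_\beta\Big).
\]
By Lemma~\ref{l:poly}, no pair satisfies $|f_1|\le1$ and $|f_2|\le1$ on all of $\mathcal I$. The constraints at one point define a closed set of pairs, if the ball of $\ell^2$ carries its weak topology. The constraints at $N+2$ distinct points define a compact set. Hence there is a finite set $Z\subset\mathcal I$ on which no pair satisfies all the constraints.

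The restrictions $(f_1,f_2)|_Z$ thus form a convex set that misses the cube $[-1,1]^Z\times[-1,1]^Z$. By separation, there are signed measures $\sigma_1,\sigma_2$ on $Z$ such that $\nu=|\sigma_1|+|\sigma_2|$ is a probability measure and
\begin{equation}\label{e:sep}
\int f_1\,d\sigma_1+\int f_2\,d\sigma_2\ge1\qquad\text{for every pair.}
\end{equation}
Let $h=d\sigma_2/d\nu$, so that $\|h\|\le1$, and define $M_0$ by
\[
\|x\|_{M_0}^2=a\sum_{t\ge0}\langle h,T^tx\rangle^2.
\]
Shifting the index shows that $TM_0T\preceq M_0$, and \eqref{e:geo} gives $M_0\preceq I/2$.

Let $\xi=p(J)\bar b$ be as in the statement. As a function, $\xi$ equals $q=(\mu+a)p$, so the first integral in \eqref{e:sep} is at most $2\|\xi-\one\|\le\frac12$. The second is then at least $\frac12$ for every $\beta$. Optimizing over $\beta$ gives
\[
\langle h,a(J+a)^{-1}\xi\rangle\ge\frac K2e^{-L}+\frac Ka\|\bar b\|_{M_0}.
\]
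Finally, $a(J+a)^{-1}=\sum_{t\ge0}2a(1+2a)^{-t-1}T^t$, and the squares of these coefficients add up to $a/(1+a)$. By the Cauchy--Schwarz inequality, the left side is at most $\|\xi\|_{M_0}$.
\end{proof}

\paragraph{The hard instance}
Let $\mathcal G_d$ be the class of convex functions $g$ on $\RR^d$ with $18$-Lipschitz gradient and $\nabla g(0)=0$. Fix $\nu$, a number $r\in\left]0,a\right]$, and a symmetric matrix $M\succ0$ with $TMT\preceq M$. We construct a random element of $\mathcal G_d$.

Let $C=(I+M)^{-1}$ and $Q=J^{-1}-I\succ0$. Since $M-TMT=2J(MQ+QM)J$, we have $MQ+QM\succeq0$. Hence $(I+M)Q(I+M)\succeq Q$, that is,
\begin{equation}\label{e:CQC}
CQC\preceq Q.
\end{equation}
Write $J=BB^T$ with $B$ lower bidiagonal, and note that $\|B\|\le1$. Adding $C^2\prec I$ to \eqref{e:CQC} gives $CJ^{-1}C\prec J^{-1}$. So there is $\gamma\in\left]0,1\right[$ such that
\begin{equation}\label{e:gam}
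\|B^{-1}Cw\|\le(1-\gamma)\|B^{-1}w\|\qquad(w\in\RR^{d_0}).
\end{equation}

Let $\tau=\gamma r/(1+\sqrt{d_0})$. Let $\mathcal D$ be the sum of the Euclidean ball of radius $r$ and the cube $[-\tau,\tau]^{d_0}$, and let $\mathcal S_\tau$ be soft thresholding at level $\tau$. Define
\[
\phi(x)=\tfrac12\dist(B^Tx,\mathcal D)^2=\tfrac12\big(\|\mathcal S_\tau(B^Tx)\|-r\big)_+^2.
\]
Its gradient is $Jx$ minus $B$ times a point of $\mathcal D$, so
\begin{equation}\label{e:near}
\|\nabla\phi(x)-Jx\|\le2r.
\end{equation}
The $i$-th entry of $B^Tx$ involves only $x_i$ and $x_{i+1}$. If $\|x-P_jx\|\le\tau$, then $\mathcal S_\tau(B^Tx)$ belongs to $E_j$ and equals $\mathcal S_\tau(B^TP_{j+1}x)$. The gradient of $\phi$ is a multiple of $B\mathcal S_\tau(B^Tx)$, so in this case
\begin{equation}\label{e:chain}
\phi(x)=\phi(P_{j+1}x),\qquad\nabla\phi(x)=\nabla\phi(P_{j+1}x)\in E_{j+1}.
\end{equation}
The conjugate of $\phi$ is $H+\frac12\|\cdot\|^2$, where
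\[
H(w)=\tfrac12\|w\|_Q^2+r\|B^{-1}w\|+\tau\|B^{-1}w\|_1.
\]
Thus $\phi$ is the Moreau envelope of $\psi=H^*$, which is finite and nonnegative, with $\psi(0)=0$.

For $d>2d_0$, let $[U_0\ V]$ be a uniformly distributed $d\times2d_0$ matrix with orthonormal columns, split into two blocks of $d_0$ columns. Set
\[
U_1=U_0C+V(I-C^2)^{1/2},\qquad b_0=U_0\bar b,\qquad b_1=U_1\bar b.
\]
Then $U_1^TU_1=I$ and $U_1^TU_0=C$. The law of $(U_0,U_1)$ is the unique rotation invariant law on pairs of isometries with $U_1^TU_0=C$. Since $C$ is symmetric, the pair is exchangeable. Finally, define
\begin{align*}
g_0(x)&=\min_{z\in\RR^d}\Big\{\max\{\psi(U_0^Tz),\psi(U_1^Tz)\}+\tfrac12\|x-z\|^2\Big\},\\
g(x)&=\max_{0\le t\le1}\big\{(1-t)g_0(x)+t(\|x\|^2-4)-2t^2\big\}.
\end{align*}
Both functions are unchanged when $U_0$ and $U_1$ are exchanged. The only purpose of passing from $g_0$ to $g$ is to make large queries useless.

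\begin{lemma}\label{l:glue}
The following hold.
\begin{itemize}
\item[i)] If $\|V^Tx\|\le\tau$, then $g_0(x)=\phi(U_0^Tx)$ and $\nabla g_0(x)=U_0\nabla\phi(U_0^Tx)$.
\item[ii)] $g\in\mathcal G_d$. Moreover $g(x)=g_0(x)$ for $\|x\|\le2$, and $g(x)=\|x\|^2-6$ for $\|x\|\ge4$.
\item[iii)] For $a'\ge a$, the solution of $\nabla g(x)+a'x=b_0$ is $U_0\bar x$, where $\bar x$ depends neither on $d$ nor on $(U_0,V)$. It satisfies $\|\bar x-(J+a')^{-1}\bar b\|\le r/a$ and $\|\bar x\|\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
i): By \eqref{e:CQC}, \eqref{e:gam} and $\|w\|\le\|B^{-1}w\|$,
\[
H(Cw)+\tau\|w\|\le\tfrac12\|w\|_Q^2+\big((1-\gamma)r+\tau\sqrt{d_0}+\tau\big)\|B^{-1}w\|\le H(w).
\]
Consequently, for all $z,e\in\RR^{d_0}$ with $\|e\|\le\tau$,
\begin{equation}\label{e:dom}
\psi(Cz+e)=\sup_w\{\langle z,Cw\rangle+\langle e,w\rangle-H(w)\}\le\sup_w\{\langle z,Cw\rangle-H(Cw)\}=\psi(z).
\end{equation}
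The Moreau envelope of $\psi(U_0^T\cdot)$ is $\phi(U_0^T\cdot)$, so $g_0\ge\phi(U_0^T\cdot)$ everywhere. At $x$, this envelope is attained at $z=x-U_0\nabla\phi(U_0^Tx)$, which satisfies $V^Tz=V^Tx$. If $\|V^Tx\|\le\tau$, then \eqref{e:dom} gives
\[
\psi(U_1^Tz)=\psi\big(CU_0^Tz+(I-C^2)^{1/2}V^Tz\big)\le\psi(U_0^Tz).
\]
Hence $g_0(x)=\phi(U_0^Tx)$. The differentiable function $g_0-\phi(U_0^T\cdot)$ has a minimum at $x$, so the gradients agree too.

ii): The function $g$ is a maximum of convex functions. The optimal $t$ is the projection of $(\|x\|^2-4-g_0(x))/4$ onto $[0,1]$, and
\begin{equation}\label{e:grad}
\nabla g(x)=(1-t)\nabla g_0(x)+2tx.
\end{equation}
Since $0\le g_0\le\frac12\|\cdot\|^2$, we have $t=0$ for $\|x\|\le2$ and $t=1$ for $\|x\|\ge4$. In particular $\nabla g(0)=0$. The maps $\nabla g_0$ and $\mathrm{Id}-\nabla g_0$ are nonexpansive and vanish at $0$. Hence $\nabla g$ is locally Lipschitz, and $\|2x-\nabla g_0(x)\|\le8$ for $\|x\|\le4$. Differentiating \eqref{e:grad} almost everywhere bounds the Hessian of $g$ by $2+8^2/4=18$.

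iii): Let $\bar x$ solve $\nabla\phi(\bar x)+a'\bar x=\bar b$. The first estimate follows from \eqref{e:near} and $J+a'\succeq2aI$. It implies $\|\bar x\|\le1+r/a\le2$. By i) and ii), $U_0\bar x$ solves the equation, and the solution is unique by strong monotonicity.
\end{proof}

From now on, a \emph{method in dimension $d$} receives $b\in\RR^d$, queries values and gradients of $g\in\mathcal G_d$ as in Section~\ref{sec:ps}, and returns $x(b)\in\RR^d$.

\begin{lemma}\label{l:hide}
Fix $\nu,M,r,N$ and $W$. For infinitely many $d$, let a method with $N$ rounds and width $W$ be given, and run it on $(g,b_0)$. Assume that $\EE\|x(b_0)\|^2$ is bounded in $d$, the expectation being over the instance and the seed. Then there is $\xi\in E_{N+1}$ such that, along a subsequence,
\[
\EE\,U_0^Tx(b_0)\to\xi,\qquad\EE\,U_1^Tx(b_0)\to C\xi.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:glue} ii), the answer to a query of norm larger than $4$ does not depend on the instance. The answer to any other query $x$ is a fixed function of $x$, $g_0(x)$ and $\nabla g_0(x)$. Define a surrogate run, with the same seed, by replacing $g_0$ with $\phi(P_{j+1}U_0^T\cdot)$ in the latter answers at round $j$.

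The vector $b_0$ is a multiple of the first column of $U_0$. By induction, the surrogate queries of round $j$ depend only on the seed and $U_0P_j$. The same holds for the surrogate output, with $j=N+1$. Conditionally on these variables, each remaining column of $[U_0\ V]$ is uniform on the unit sphere of a space of dimension at least $d-d_0$. Define
\[
\chi_j(x)^2=\frac{\|(I-P_j)U_0^Tx\|^2+\|V^Tx\|^2}{\|x\|^2}\in[0,1],\qquad\chi_j(0)=0.
\]
Then $\EE\chi_j(x)^2\le2d_0/(d-d_0)$ for every surrogate query $x$ of round $j$, and for the surrogate output with $j=N+1$.

By Markov's inequality, with probability tending to one, all the surrogate queries satisfy $\chi_j\le\tau/4$, since there are at most $NW$ of them. On this event Lemma~\ref{l:glue} i) and \eqref{e:chain} show, round after round, that the surrogate answers are the true ones. The two runs then coincide. It follows that $\EE\chi_{N+1}(x(b_0))^2\to0$ for the true output. By the Cauchy--Schwarz inequality,
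\[
\EE\|(I-P_{N+1})U_0^Tx(b_0)\|\to0,\qquad\EE\|V^Tx(b_0)\|\to0.
\]
Take for $\xi$ a limit point of the bounded sequence $\EE\,U_0^Tx(b_0)$, and use $U_1^T=CU_0^T+(I-C^2)^{1/2}V^T$.
\end{proof}

We can now prove the lower bound in its basic form.

\begin{proposition}\label{p:core}
Let $0<\eta<a\le1/8$, $K'\ge1$ and $N,W\ge1$. Suppose that for infinitely many $d$ there is a method with $N$ rounds and width $W$ that has the following properties. For every $g\in\mathcal G_d$, and all data of the form $b=\nabla g(x^\dag)+ax^\dag$ with $\|x^\dag\|\le2$,
\[
\EE\|x(b)-x^\dag\|^2\le\frac1{25},
\]
and for any two such data $b,b'$ with $\|b-b'\|\le\eta$,
\[
\|\EE x(b)-\EE x(b')\|\le K'\eta/a.
\]
Then $N\ge c_0\,\mathcal M(a,\log(a/\eta),3K')$.
\end{proposition}

\begin{proof}
Suppose not. Take $\nu$ and $M_0$ from Lemma~\ref{l:cert}, with $L=\log(a/\eta)$ and $K=3K'$. Let $t$ be the largest number in $\left]0,1\right]$ such that $t\|\bar b\|_{M_0}\le\eta/2$. Build the hard instance with
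\[
M=t^2M_0+\frac{\eta^2}4I,\qquad r=\frac a{20}.
\]
This is allowed since $TMT\preceq M$ and $0\prec M\preceq I$. For $z\in\RR^{d_0}$, the number $|z|=\|(U_1-U_0)z\|$ is not random, because $|z|^2=2\langle(I-C)z,z\rangle$. From $M\preceq2(I-C)\preceq2M$ we get
\[
\|z\|_M\le|z|\le\sqrt2\,\|z\|_M.
\]
Since $\|\bar b\|\le1$, this gives $\|b_1-b_0\|=|\bar b|\le\eta$. By Lemma~\ref{l:glue} iii) and symmetry, both data have the form required in the statement. Moreover $\EE\|x(b_0)\|^2\le9$, so Lemma~\ref{l:hide} provides a vector $\xi\in E_{N+1}$.

Accuracy and Lemma~\ref{l:glue} iii) give $\|\xi-\one\|\le\frac15+\frac1{20}=\frac14$. By Lemma~\ref{l:cert},
\begin{equation}\label{e:large}
|\xi|\ge t\|\xi\|_{M_0}\ge\frac{3K'}a\Big(\frac{t\eta}2+t\|\bar b\|_{M_0}\Big)\ge\frac{3K'\eta}{2a}.
\end{equation}
The last step holds because either $t=1$ or $t\|\bar b\|_{M_0}=\eta/2$.

On the other hand, by exchangeability and Lemma~\ref{l:hide}, along the subsequence
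\[
\EE\big\langle(U_1-U_0)\xi,\ x(b_1)-x(b_0)\big\rangle=2\,\EE\big\langle(U_0-U_1)\xi,\ x(b_0)\big\rangle\to2\langle(I-C)\xi,\xi\rangle=|\xi|^2.
\]
Conditioning on the instance and using stability, we see that the left side is at most $|\xi|K'\eta/a$. Thus $|\xi|\le K'\eta/a$, which contradicts \eqref{e:large}.
\end{proof}

The remaining statements follow by reduction. Each of them excludes finitely many values of $N$. It is therefore enough to prove the bound for a value of $N$ that is achieved in infinitely many dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $a=8000\eps^2$. Given $g\in\mathcal G_d$, define $R$ on $\RR^{2d}$ through its conjugate
\begin{equation}\label{e:red}
R^*(v,z)=\frac1{160}\,g(2v)+\frac14\|z+20\eps v\|^2.
\end{equation}
This function is convex, and its gradient has Lipschitz constant at most $\frac{72}{160}+\frac12(1+400\eps^2)\le1$. So $R$ has the form required in Section~\ref{sec:ps}. A query to $R^*$ and $\prox_F$ is answered with one query to $g$. Writing $x=2v$, we have
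\begin{equation}\label{e:wred}
w(v)=\nabla R^*(v,0)=\Big(\frac{\nabla g(x)+ax}{80},\ 5\eps x\Big).
\end{equation}
If $b=\nabla g(x^\dag)+ax^\dag$ with $\|x^\dag\|\le2$, then $(R,b/80)$ is admissible, and the second block of $w^\dag$ is $5\eps x^\dag$.

Given an $(\eps,\delta,K)$-stable dual method, let $x(b)$ be the second block of $\mathcal A(b/80)$ divided by $5\eps$. By \eqref{e:def}, the hypotheses of Proposition~\ref{p:core} hold with $\eta=80\delta$ and $K'=20K$. Hence
\[
N\ge c_0\,\mathcal M\big(8000\eps^2,\log(100\eps^2/\delta),60K\big)\ge c\,\mathcal N(\eps,\delta,K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tik}]
We use \eqref{e:red} again, and set $a'=a+40\eps^2\le2a$. We have $w_\lambda(y)=w(v)$, where $Xw(v)+\lambda v=y$. By \eqref{e:wred}, this equation reads $\nabla g(x)+a'x=80y$. The given method therefore yields one that solves $\nabla g(x)+a'x=b_0$ with root mean square error at most $\sigma/(5\eps)$.

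Let $\mu_0,\dots,\mu_{N+1}$ be the extremal points of the Chebyshev polynomial of degree $N+1$ on $\mathcal I$, and let $l_i$ be the associated Lagrange polynomials. Let $\nu$ give $\mu_i$ a mass proportional to $|l_i(-a')|$. The sum of these numbers is the modulus of the Chebyshev polynomial at $-a'$. This point corresponds to $\zeta\in[0,3a]$ in the proof of Lemma~\ref{l:poly}, so by Bernstein's lemma the sum is at most $\Lambda=\exp(3(N+1)\sqrt{3a})$.

Build the hard instance with $M=I$ and $r=a\sigma/(5\eps)$. Lemmas~\ref{l:glue} and~\ref{l:hide} give a polynomial $p$ of degree at most $N$ such that
\[
\|(J+a')^{-1}\bar b-p(J)\bar b\|\le\frac{2\sigma}{5\eps}.
\]
Let $f=1-(\mu+a')p$. The left side is the norm of $f\,(\mu+a)/(\mu+a')$ in $L^2(\nu)$, so $\|f\|_{L^2(\nu)}\le\sigma/\eps$. Consequently
\[
1=f(-a')=\sum_il_i(-a')f(\mu_i)\le\Lambda\,\sigma/\eps.
\]
Taking logarithms proves the claim.
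\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:erm}]
Let $a=3750\eps^2$. For $g\in\mathcal G_d$ and $\|z\|\le38$, define
\[
\ell(x;z)=\frac1{75}\Big(g(x)+\frac a2\|x\|^2-\langle z,x\rangle\Big).
\]
On the ball of radius $2$ we have $\|\nabla g(x)+ax\|\le37$, so these losses are convex, $1$-smooth and $1$-Lipschitz there. The empirical risk depends on the sample only through its mean $b$. A full batch method thus defines a method $x(b)$.

If $b=\nabla g(x^\dag)+ax^\dag$ with $\|x^\dag\|\le2$, strong convexity gives $\EE\|x(b)-x^\dag\|^2\le150\eps^2/a=1/25$. Let $b'$ have the same form, with $\|b-b'\|\le1/n$. The samples $(b,\dots,b)$ and $(b,\dots,b,b+n(b'-b))$ are allowed, differ in at most one example, and have means $b$ and $b'$. Apply uniform stability at $z$ and at $-z$, with $\|z\|=38$, and subtract. This gives
\[
\|\EE x(b)-\EE x(b')\|\le\frac{75}{38}\cdot\frac{K}{\eps^2n}\le\frac{7500K}{an}.
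\]
Proposition~\ref{p:core}, with $\eta=1/n$ and $K'=7500K$, completes the proof.
\end{proof}

\end{document}
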